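# The Expressive Range of Flow Grammars: A Myhill–Nerode Theorem and the Price of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow grammar embeds each letter as a mapping of a cube and reads a string by composing these mappings. Cai (2024) showed that flow grammars cover the regular languages and left their expressive range open. We determine this range for Lipschitz mappings and acceptance with a margin. Let $N_L(n)$ count the classes of prefixes that suffixes of length at most $n$ can distinguish. A language $L$ is recognized from one initial point, in some dimension, if and only if $\log N_L(n)=O(n)$. In that case flow maps of the plane suffice. The same criterion, with covering numbers, characterizes the language models that have an exact finite-dimensional recurrent realization. Cai's integral acceptance rule gives exactly the bounded-error version of this class, which is strictly larger but misses a deterministic context-free language. We then prove that smoothness costs expressive power. Planar $C^r$ flow maps suffice when $\sum_n n^{-2}\log N_L(n)<\infty$, but there is a state-tracking language with $\log N_L(n)=O(n)$ that no $C^{1,\alpha}$ mappings recognize with a margin in any dimension.

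## 1 Introduction

A recurrent model turns a string into a composition of mappings, one for each letter. Cai (2024) proposed this as a model of language in its own right. Letters are embedded as nonlinear mappings, called *words*, and preferably as flow maps of differential equations. He proved that the resulting flow grammars generate all regular languages, and noted the difficulty of describing everything they generate.

For two older compositional models, such a description is classical. Mappings of a finite set recognize exactly the languages with finitely many residuals (Nerode, 1958). Linear mappings compute exactly the functions whose Hankel matrix has finite rank (Carlyle & Paz, 1971; Fliess, 1974). For nonlinear mappings there are many constructions and several lower bounds, but to our knowledge no matching criterion. We therefore ask: *which languages, and which language models, are finite-dimensional dynamical systems?*

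For Lipschitz words, the answer depends on a single growth rate, and neither a small dimension nor invertibility restricts the model. Smoothness does restrict it, although smooth mappings approximate Lipschitz ones uniformly. Table 1 summarizes the results.

**Table 1.** Languages recognized with a margin. Notations are in Section 2.

| Words | Languages |
|---|---|
| Mappings of a finite set | Exactly those with $N_L$ bounded |
| $C^r$, $1<r<\infty$, one initial point | All with $\sum n^{-2}\log N_L(n)<\infty$, but not all with $\log N_L(n)=O(n)$ |
| Lipschitz, one initial point | Exactly those with $\log N_L(n)=O(n)$ |
| Lipschitz, integral acceptance | Exactly the bounded-error version of the previous class |
| Continuous | All |

### 1.1 Contributions

1. We characterize the functions on strings computed by Lipschitz recurrent models, and realize all of them by planar flow maps (Theorem 2.3 and Corollary 2.4).
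2. We characterize Lipschitz flow grammars with integral acceptance and a margin (Theorem 2.5), and show that they do not cover the context-free languages (Proposition 6.2).
3. We separate smooth words in all dimensions from Lipschitz words in the plane. We locate the growth rate at which this happens within a factor $(\log n)^{1+o(1)}$ (Theorem 2.6).

### 1.2 Related works

**Dynamical recognizers.** Recognition by composing mappings was studied by Pollack (1991), Moore (1998) and Tabor (2000). Siegelmann & Sontag (1995) simulate Turing machines by recurrent networks, allowing extra computation time. Our models take one step per letter. Counting distinguishable prefixes is a standard way to prove lower bounds for such real-time devices (Hartmanis & Stearns, 1965), so the new content of Corollary 2.4 is the converse. Our margin concerns only the final decision. Noise at every step would leave only regular languages (Maass & Orponen, 1998).

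**Realization theory.** Defourneau & Petreczky (2019) give algebraic conditions on realizations by recurrent networks. Pan et al. (2024) use metric entropy to study the approximation of systems with fading memory. We treat exact realization, with no assumption that memory fades.

**Techniques.** Our construction borrows hierarchical buffers from Hennie & Stearns (1966), reversible erasure from Bennett (1973), shears from Klee (1955), and Cantor sets of positive measure from Bowen (1975). The obstruction combines pointer chasing (Nisan & Wigderson, 1993), the expanders of Kassabov (2007), and a partition due to Mañé (1981). Newton's method was used to evaluate recurrent models in parallel by Lim et al. (2024). Here it yields a lower bound that also covers chaotic models.

### 1.3 Outline

Section 2 states the results. Sections 3 and 4 give the construction, and Section 5 gives the obstruction for smooth words. Section 6 compares language classes, and Section 7 concludes. The remaining proofs are in the Appendix.

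## 2 Notations and main results

### 2.1 Preliminaries

Throughout, $\Omega=[0,1]^d$, $|\cdot|$ is the maximum norm or the length of a string, and logarithms have base 2. A mapping is $C^{1,\alpha}$, with $0<\alpha\le1$, if its derivative is $\alpha$-Hölder on $\Omega$.

A *flow map* is the time-one map of $\dot x=v(x,t)$, where $v$ is piecewise continuous in $t$, uniformly Lipschitz in $x$, and compactly supported. For a flow map of $\Omega$, the support lies in $\Omega$. It is a $C^r$ flow map if $v$ is uniformly $C^r$ in $x$. Flow maps are bi-Lipschitz and closed under composition. We use two standard facts.

- **(F1)** A Lipschitz or Hölder function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same exponent (McShane, 1934).
- **(F2)** Suppose that orientation-preserving affine maps carry finitely many disjoint closed rectangles in the plane to disjoint images. Then one smooth flow map agrees with all of them. One shrinks the rectangles, moves them one at a time, and expands them.

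We write $H$ for Shannon entropy, $\mathrm{MI}$ for mutual information, and $H_2$ for the binary entropy function.

### 2.2 Notations

Let $\Sigma$ be a finite alphabet. An embedding assigns to each letter $a$ a continuous *word* $\langle a\rangle:\Omega\to\Omega$. For $w=a_1\cdots a_t$, put $\langle w\rangle=\langle a_t\rangle\circ\cdots\circ\langle a_1\rangle$.

**Definition 2.1 (Flow grammar, after Cai).** A flow grammar consists of an embedding, a threshold $\theta$, and a score
$$I(w)=\int_\Omega\rho(x)\,\|g(x)-\langle w\rangle(x)\|^p\,dx
\qquad\text{or}\qquad
I(w)=\|g(x_0)-\langle w\rangle(x_0)\|^p .$$
Here $g$ and $\rho\ge0$ are continuous, and $p\ge1$ is fixed. We call the first kind *integral* and the second *pointed*. The grammar generates $\{w:I(w)<\theta\}$. It is *robust* if its margin $\inf_w|I(w)-\theta|$ is positive.

Our negative results use only that the integrand, or the pointed score, is continuous in the initial and final states.

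**Definition 2.2 (Finite entropy).** Let $F:\Sigma^*\to\mathbb R^k$. The *$n$-row* of a string $u$ is $(F(uv))_{|v|\le n}$. Let $N_F(n)$ be the least number of sets of diameter at most $2^{-n-1}$ that cover all $n$-rows. We say that $F$ has *finite entropy* if $N_F(n)\le C^{n+1}$ for some $C$ and all $n\ge0$.

We identify a language $L$ with its indicator function. Then $N_L(n)$ is the number of distinct sets $\{v:|v|\le n,\ uv\in L\}$. The Dyck languages, $\{a^nb^nc^n\}$ and $\{w\#w\}$ all have finite entropy. For a language model, $F(w)$ is the vector of next-letter probabilities.

### 2.3 Main theorems

**Theorem 2.3.** For $F:\Sigma^*\to\mathbb R^k$, the following are equivalent.

- (a) In some dimension, $F(w)=h(\langle w\rangle(x_0))$ for all $w$, with Lipschitz words and a Hölder readout $h$.
- (b) $F$ has finite entropy.
- (c) Statement (a) holds with $d=2$ and with flow maps as words.

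**Corollary 2.4.** A language is generated by a robust pointed grammar with Lipschitz words if and only if it has finite entropy. In that case the words can be flow maps of $[0,1]^2$.

**Theorem 2.5.** For $L\subseteq\Sigma^*$, the following are equivalent.

- (a) In some dimension, $L$ is generated by a robust integral grammar with Lipschitz words.
- (b) There are a finite alphabet $\Gamma$ and a language $L'\subseteq(\Sigma\times\Gamma)^*$ of finite entropy such that, for every $w$ and uniformly random $r\in\Gamma^{|w|}$,
$$\Pr[L'(w,r)=L(w)]\ge 2/3 .$$
- (c) Statement (a) holds with $d=2$ and with flow maps as words.

**Theorem 2.6.**

1. If $\sum_{n\ge1}n^{-2}\log N_L(n)<\infty$, then for every finite $r$ the language $L$ is generated by a robust pointed grammar whose words are $C^r$ flow maps of $[0,1]^2$.
2. There is a language $L_*$ of finite entropy that no robust grammar with $C^{1,\alpha}$ words generates. This holds in every dimension, for every $\alpha>0$, and for both kinds of score. The words need not be invertible.

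In particular, part 2 applies to tanh networks and gated recurrent units of any size, with real weights and exact arithmetic.

**Remark 2.7.** Both the Lipschitz condition and the margin are needed for a nontrivial answer. The set of all languages is a Cantor set, on which $L\mapsto\{v:av\in L\}$ is continuous. By Tietze's theorem, continuous words therefore generate every language robustly. Also, $F(w)=\pm2^{-|w|}$ has finite entropy for every choice of signs. So without a margin, the sign of a readout can be any language.

Dimension two is the least possible for flow maps. The iterates of an increasing map of $[0,1]$ converge pointwise, so they cannot robustly recognize strings of even length.

### 2.4 Sketch of the proof

Finite entropy is necessary by a volume count. For the converse, one would like to use the rows themselves as states. But an $n$-row can have exponentially many extensions to an $(n+1)$-row, while a ball in $\mathbb R^d$ holds only boundedly many disjoint balls of half its radius. Moreover, reading a letter can merge rows, and a flow cannot merge points. We proceed in two parts.

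- **Part 1.** Encode a prefix by summaries made at all dyadic time scales. Place their symbols at depths that change by at most three per step, with boundedly many symbols at each depth. Create or erase a symbol only when shallower data determine it.
- **Part 2.** Read depth as the position of a digit in a real number. Each letter then acts by a bi-Lipschitz map of a subset of the line, which three shears extend to the plane.

For the obstruction, we divide a long input among several players. If the words are smooth, Newton's method lets the players compute the state in very few rounds of communication. The language $L_*$ requires many rounds.

## 3 Proof of the construction Part 1

Let $F$ have finite entropy.

### 3.1 Snapshots

Put $T_j=2^j$ for $j\ge0$. Partition $\Sigma^*$ into at most $N_F(5T_j)$ classes such that the $5T_j$-rows in each class have diameter at most $2^{-5T_j-1}$. Choose a representative of each class, letting the empty string represent its own. Write $\pi_j(u)$ for the representative of $u$. By finite entropy, each representative at level $j$ can be encoded by $T_j$ *symbols* from a finite set $\mathcal A$ independent of $j$.

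Fix a string $w$. Let $w(s',s]$ consist of its letters at positions in $(s',s]$, where positions $\le0$ contribute nothing. For each multiple $s\le|w|$ of $T_j$, define the *snapshot* $z_j(s)$ to be empty if $s\le0$, and otherwise
$$z_j(s)=\pi_j\big(z_{j+1}(s')\,w(s',s]\big). \tag{1}$$
Here $s'$ is whichever of $s-4T_j$ and $s-5T_j$ is divisible by $T_{j+1}$. We call $z_{j+1}(s')$ the *parent*. The recursion terminates because $s'<s$. Formula (1) also holds for $s\le0$, and $z_j(s)$ depends only on $w(0,s]$.

By induction on $s$,
$$\big|F(w(0,s]\,v)-F(z_j(s)\,v)\big|\le2^{-5T_j}\qquad(|v|\le5T_j). \tag{2}$$
Indeed, $w(s',s]\,v$ has length at most $5T_{j+1}$, so the error is at most $2^{-10T_j}+2^{-5T_j-1}$. For a language, the error is therefore zero.

### 3.2 Depths

A string of length $t$ keeps the snapshots $z_j(t-\tau)$ whose *age* $\tau$ satisfies $0\le\tau\le7T_j$ and $\tau\equiv t\pmod{T_j}$. The $i$-th symbol of this snapshot has *label* $(j,\tau,i)$ and *depth*
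$$i+\max\{T_j,\ 4T_j-3\tau,\ 3\tau-17T_j\}. \tag{3}$$
Thus a snapshot enters at depths just beyond $4T_j$. It rises to depths in $(T_j,2T_j]$, rests there for ages $T_j\le\tau\le6T_j$, and sinks back before it is dropped.

For $m\ge0$, write $u\sim_m u'$ if the following hold:

1. $|u|\equiv|u'|\pmod{2T_j}$ whenever $T_j\le m$.
2. The last $3m$ letters of $u$ and $u'$ agree, after padding both on the left with blanks.
3. Their symbols agree at every label of depth at most $m$.

Depths at level $j$ lie in $(T_j,5T_j]$, so condition 1 ensures that the two strings have the same labels in condition 3.

**Proposition 3.1.** These equivalence relations are nested and have the following properties.

- **(P1)** The relation $\sim_0$ has one class. Each $\sim_m$-class splits into at most $B$ classes of $\sim_{m+1}$, with $B$ independent of $m$.
- **(P2)** For every letter $a$, $u\sim_{m+3}u'$ implies $ua\sim_m u'a$, and $ua\sim_{m+3}u'a$ implies $u\sim_m u'$.
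- **(P3)** If $m\ge5$ and $u\sim_m u'$, then $|F(u)-F(u')|\le2^{1-m/2}$.
- **(P4)** The $\sim_1$-class determines the last letter, and $u$ is alone in its $\sim_{|u|+1}$-class.

The proof is in Appendix A.1.

## 4 Proof of the construction Part 2

### 4.1 From classes to points

Number the subclasses of each class by $0,\dots,B-1$, and let $c_m(u)$ be the number of the $\sim_m$-class of $u$. With $q=2B+1$, put
$$x(u)=\sum_{m\ge1}2c_m(u)q^{-m}\in[0,1].$$
If $u\ne u'$ and $m$ is the largest index with $u\sim_m u'$, summing the geometric tail gives
$$q^{-m-1}\le|x(u)-x(u')|\le q^{-m}. \tag{4}$$
By (P2), the map $x(u)\mapsto x(ua)$ is bi-Lipschitz. By (P3) and boundedness of $F$, the map $x(u)\mapsto F(u)$ is Hölder.

### 4.2 From points to flow maps

We work in the whole plane. The trajectories we use stay in a bounded set, so we can cut off the velocity fields and finally rescale a large square to $\Omega$.

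**Lemma 4.1.** Let $x_i\mapsto x_i'$ be a bi-Lipschitz bijection between bounded subsets of $\mathbb R$. Let $0\le\ell_i\le1$, and suppose that $|x_i-x_k|$ and $|x_i'-x_k'|$ are at least $2\max(\ell_i,\ell_k)$ for $i\ne k$. Then one flow map translates every square $[x_i,x_i+\ell_i]\times[0,\ell_i]$ onto $[x_i',x_i'+\ell_i]\times[0,\ell_i]$.

*Proof.* Set $f_1=x_i'$ on $[x_i,x_i+\ell_i]$. Set $f_2=x_i'-x_i$ and $f_3=-x_i'$ on $[x_i',x_i'+\ell_i]$. In each family, the distance between two intervals is at least half the distance between their left endpoints. So these functions are Lipschitz, and they extend by (F1). Follow the fields $(0,f_1(x))$, $(f_2(y),0)$ and $(0,f_3(x))$ in turn, each for unit time. ∎

### 4.3 Finish the construction

*Proof of Theorem 2.3.* Assume (b). Lemma 4.1 with $\ell_i=0$ gives flow maps sending $(x(u),0)$ to $(x(ua),0)$, and (F1) extends the readout. This proves (c), which implies (a).

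Assume (a), with Lipschitz constant $\lambda\ge1$ and Hölder exponent $\kappa$. States within distance $\delta$ give $n$-rows within $O((\lambda^n\delta)^\kappa)$. Covering $\Omega$ by cubes of side $c(2^{1/\kappa}\lambda)^{-n}$, with $c$ small, proves (b). ∎

*Proof of Corollary 2.4.* In a robust pointed grammar, the accepted and rejected reachable states are a positive distance apart. The indicator of acceptance is thus Lipschitz on reachable states, and Theorem 2.3 gives finite entropy.

Conversely, (P3) shows that the $\sim_5$-class determines membership. So the states constructed above lie in finitely many disjoint rectangles, each containing only accepted or only rejected states. Fix points $P\ne P'$. By (F2), we can conjugate all words by one smooth diffeomorphism that brings the accepted states arbitrarily close to $P$ and the rejected states arbitrarily close to $P'$. Take $g\equiv P$ and $\theta=\frac12\|P-P'\|^p$. ∎

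Theorems 2.5 and 2.6(1) use the same snapshots and are proved in Appendix B.

## 5 The obstruction for smooth words

### 5.1 A shell game of every size

Kassabov (2007) proved that the finite symmetric groups have generating sets of bounded size whose Cayley graphs are uniform expanders. Add inverses and copies of the identity. We obtain a finite alphabet $A$, an integer $c_0$, and for each $n$ an action of the letters by permutations of $\{0,1\}^n$. The associated walk on the symmetric group is symmetric, and its nontrivial eigenvalues have modulus at most $2^{-1/c_0}$.

Think of $b\in\{0,1\}^n$ as the position of a ball, and write $b\cdot w$ for its position after $w\in A^*$. Define
$$L_*=\big\{w\,\#^{n+i}:\ w\in A^*,\ n\in\{1,2,4,\dots\},\ 0\le i<n,\ \text{bit } i\text{ of }0^n\cdot w\text{ is }1\big\}.$$
The $k$-row of $w\in A^*$ is determined by the positions $0^n\cdot w$ with $n\le k$, which take at most $2k$ bits. Every other $k$-row is a subset of $\{\#^i:i\le k\}$. Hence $N_{L_*}(k)\le4^k+2^{k+1}$, and $L_*$ has finite entropy.

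Fix an integer $C$ and put $T=c_0Cn$. The walk on tuples of distinct positions is a quotient of the walk on the group. Let $W\in A^T$ be uniform, let $b^1,\dots,b^l$ be distinct with $l\le C$, and let $e^1,\dots,e^l$ be any targets. For large $n$,
$$\Pr[b^i\cdot W=e^i\text{ for all }i]\le\frac1{2^n(2^n-1)\cdots(2^n-l+1)}+2^{-Cn}\le4\cdot2^{-ln}. \tag{5}$$

### 5.2 Two lemmas on communication

In a *protocol*, each player has a private input and all players see some public data. In each round, they simultaneously broadcast messages of fixed lengths. A message is a function of the sender's input, the public data, and the earlier rounds.

The first lemma says that each round advances the ball past only one player.

**Lemma 5.1.** Let $T=c_0Cn$, with $n$ large enough for (5), and let $l\ge R+1$. Let the inputs $X_1,\dots,X_l$ and the public data $V_0$ be discrete with finite entropy. Suppose that $X_i$ determines a uniformly distributed $W_i\in A^T$ and that $V_0$ determines a position $b_0$. Put $b_i=b_{i-1}\cdot W_i$ and
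$$\Delta=\sum_iH(X_i)-H(X_1,\dots,X_l\mid V_0).$$
If an $R$-round protocol has a transcript $\Pi$ of at most $M$ bits, then
$$H(b_{R+1}\mid V_0,\Pi)\ge n-(R+1)\big(3\Delta+M/C+\log(8C)\big).$$

The second says that for smooth words, each round multiplies the number of known digits by $\beta=1+\alpha/2$.

**Lemma 5.2.** Let the words be $C^{1,\alpha}$, and let $(a_t,x_t)_{t\in\mathbb Z}$ be a stationary ergodic process with $x_{t+1}=\langle a_t\rangle(x_t)$. For each integer $K\ge1$ there is a constant $c_*$ with the following property.

Fix positive integers $k$, $R$ and $D\ge c_*$, and put $T=Dn$. There is a discrete stationary factor $(Z_t)$ of the process, not depending on $n$, such that $H(Z_0)<\infty$ and $Z_t$ determines $a_t$. Give player $i$ the block $Y_i=(Z_t)_{(i-1)T\le t<iT}$, and make public:

- the dyadic cell of side $2^{-2Kn}$ containing $x_0$;
- the points $x_0,x_T,\dots,x_{kT}$, rounded to the grid of mesh $2^{-\lceil Kn\beta^{-R}\rceil}$.

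Then for each $R<k'\le k$ and all large $n$, players $1,\dots,k'$ have an $R$-round protocol, with messages of at most $c_*n$ bits, that computes $x_{(k'-R)T}$ to within $2^{-Kn}$ with probability $1-o(1)$.

Both lemmas are proved in Appendix A.

### 5.3 Finish the proof of Theorem 2.6(2)

Suppose that a robust grammar with $C^{1,\alpha}$ words generates $L_*$.

**(1) A stationary orbit.** The score is the expectation of a continuous function of the initial and final states. Approximate this function by a Lipschitz one, carry the initial state along as extra coordinates, and average over many independent copies. Chebyshev's inequality and a ramp function at the threshold give a larger cube, with $C^{1,\alpha}$ words, a probability measure $\mu$, and a Lipschitz $h:\Omega\to[0,1]$ such that
$$\int|h(\langle w\rangle(x))-L_*(w)|\,d\mu(x)\le1/100\qquad\text{for all }w.$$

Start at a point with law $\mu$ and read independent uniform letters $a_t\in A$. Let $x_t$ be the state and $b_t^n$ the position of the ball in game $n$. At every time, the continuous function
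$$e_n(x,b)=\frac1n\sum_{i<n}\big|h(\langle\#^{n+i}\rangle(x))-b(i)\big|$$
has mean at most $1/100$ at $(x_t,b_t^n)$.

A weak limit of time averages of the path law, extended to negative times, is a stationary process with the same properties. Almost all its ergodic components still have independent uniform letters, because that letter process is ergodic. By Fatou's lemma, we can fix such a component with $\mathbb E\,e_n\le1/50$ for infinitely many $n$. From now on, $n\to\infty$ through these values.

Choose $K$ so that knowing $x$ to within $2^{-Kn}$ gives each $h(\langle\#^{n+i}\rangle(x))$ with error less than $1/4$. Suppose that $V$ determines $x_t$ to this accuracy with probability $1-o(1)$. Rounding then recovers $b_t^n$ with an expected fraction of wrong bits at most $4/50+o(1)$. By Fano's inequality and concavity,
$$H(b_t^n\mid V)\le nH_2(1/10)<n/2. \tag{6}$$

**(2) Nearly independent players.** Let $R$ and $C$ be large integers, chosen below. Put $l=2R+1$ and $k=R^2l$, and apply Lemma 5.2 with $D=c_0C$. Let $S$ consist of $b_0^n$ and the public cell of $x_0$, and let $G$ be the list of rounded points. Then
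$$H(S)\le(2Kd+1)n,\qquad H(G)\le(k+1)dK\beta^{-R}n+O(1).$$

Divide the $k$ blocks into $R^2$ consecutive groups of $l$. By the chain rule, some group $X=(Y_{e+1},\dots,Y_{e+l})$ satisfies
$$\mathrm{MI}(X;S\mid Y_{\le e})\le H(S)/R^2.$$
Put $V_0=(S,G,Y_{\le e})$, which determines $b^n_{eT}$.

The process $Z$ has a finite entropy rate $h_Z$. Hence $H(Y_i)=h_ZT+o(n)$ and $H(X\mid Y_{\le e})\ge lh_ZT$. The quantity $\Delta$ of Lemma 5.1 therefore satisfies
$$\Delta\le\iota_Rn+o(n),\qquad \iota_R=\frac{2Kd+1}{R^2}+(k+1)dK\beta^{-R}.$$
Since $k=O(R^3)$, we can fix $R$ with $3(R+1)\iota_R<1/5$. Then fix $C>5(R+1)lRc_*$.

**(3) The contradiction.** Run the protocol of Lemma 5.2 with players $1,\dots,e+l$. The inputs of the first $e$ players belong to $V_0$. So this is a protocol for the remaining $l$ players with public data $V_0$, and its transcript $\Pi$ has at most $lRc_*n$ bits.

The protocol computes $x_t$ for $t=(e+R+1)T$. By (6), $H(b_t^n\mid V_0,\Pi)<n/2$. By Lemma 5.1, the same entropy is at least $3n/5-o(n)$. This is a contradiction. ∎

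## 6 Comparison of language classes

**Proposition 6.1.** With Lipschitz words, robust integral grammars generate strictly more languages than robust pointed grammars.

*Proof.* The inclusion follows from Corollary 2.4 and Theorem 2.5. For strictness, let $L$ consist of the strings
$$1^n\#u_1\cdots u_n\,v\,\#^n,\qquad n\ge4,\quad u_i\in\{0,1\}^n,\quad v\in\{u_1,\dots,u_n\}.$$
Then $N_L(2n)\ge\binom{2^n}{n}$, so $L$ does not have finite entropy.

We use a filter in the manner of Bloom (1970). Read the first $n$ random bits as $r\in\mathbb F_{2^n}$, and hash $u$ to the first $\lceil\log 3n\rceil$ bits of $ru$. Let $L'$ accept the strings of the right shape in which $v$ has the same hash as some $u_i$. Distinct blocks collide with probability at most $1/(3n)$, so the error probability is at most $1/3$.

Consider a prefix with an accepted continuation of length at most $k$. If that continuation has $n>k$, the prefix ends in the final run of $\#$, and its row is some $\{\#^i\}$. Otherwise its row is determined by $O(k)$ bits: the seed, the table of hashes seen, the current block, and counters. So $L'$ has finite entropy. ∎

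**Proposition 6.2.** Some deterministic context-free language is generated by no robust flow grammar with Lipschitz words.

*Proof.* Take the strings $u_m\#\cdots u_1\#\,a^kb^i$, with binary $u_1,\dots,u_m$, in which the $i$-th letter from the right of $u_k$ exists and equals 1. A deterministic pushdown automaton stores the prefix, pops through one $\#$ for each $a$, and pops one bit for each $b$.

Choose $n$ blocks of $n$ uniform bits. Each bit is queried by a suffix of length at most $2n$. If $L'$ is as in Theorem 2.5(b), the $2n$-row of the randomized prefix predicts each bit with probability at least $2/3$. Fano's inequality gives
$$\log N_{L'}(2n)\ge(1-H_2(1/3))n^2,$$
contradicting finite entropy. ∎

Cai also recalls the question of Rudolph & Giesbrecht (2010) whether matrix grammars cover the context-free languages. The counting method of Moore (1998) shows that they miss this language, even without a margin. With $c$ linear acceptance inequalities, the $n^2$ answers depend only on the signs of $cn^2$ affine functions of the prefix matrix. These give polynomially many patterns, whereas $2^{n^2}$ are needed.

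## 7 Conclusion

With Lipschitz words and a margin, the expressive range of flow grammars has an exact description. Pointed grammars generate the languages of finite entropy, and integral acceptance adds precisely the power of random bits. Planar flow maps attain both classes. Smooth words do not, in any dimension.

These are results on expressiveness in exact arithmetic, and the words we construct need not be finite neural networks. We have not characterized the smooth classes exactly. In particular, we do not know whether the summability condition in Theorem 2.6(1) is the best possible growth condition, or whether $C^1$ words suffice for every language of finite entropy.

## References

- Bennett, C. H. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
- Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM* 13, 1970.
- Bowen, R. A horseshoe with positive measure. *Invent. Math.* 29, 1975.
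- Cai, Y. Vocabulary for universal approximation: A linguistic perspective of mapping compositions. *ICML*, 2024. arXiv:2305.12205.
- Carlyle, J. W. and Paz, A. Realizations by stochastic finite automata. *J. Comput. Syst. Sci.* 5, 1971.
- Defourneau, T. and Petreczky, M. Realization theory of recurrent neural networks and rational systems. arXiv:1903.05609, 2019.
- Dragičević, D. and Froyland, G. Hölder continuity of Oseledets splittings for semi-invertible operator cocycles. *Ergodic Theory Dynam. Systems* 38, 2018.
- Fliess, M. Matrices de Hankel. *J. Math. Pures Appl.* 53, 1974.
- Froyland, G., Lloyd, S. and Quas, A. Coherent structures and isolated spectrum for Perron–Frobenius cocycles. *Ergodic Theory Dynam. Systems* 30, 2010.
- Hartmanis, J. and Stearns, R. E. On the computational complexity of algorithms. *Trans. AMS* 117, 1965.
- Hennie, F. C. and Stearns, R. E. Two-tape simulation of multitape Turing machines. *J. ACM* 13, 1966.
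- Kassabov, M. Symmetric groups and expander graphs. *Invent. Math.* 170, 2007.
- Klee, V. Some topological properties of convex sets. *Trans. AMS* 78, 1955.
- Lim, Y. H., Zhu, Q., Selfridge, J. and Kasim, M. F. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
- Maass, W. and Orponen, P. On the effect of analog noise in discrete-time analog computations. *Neural Comput.* 10, 1998.
- Mañé, R. A proof of Pesin's formula. *Ergodic Theory Dynam. Systems* 1, 1981.
- McShane, E. J. Extension of range of functions. *Bull. AMS* 40, 1934.
- Moore, C. Dynamical recognizers: Real-time language recognition by analog computers. *Theoret. Comput. Sci.* 201, 1998.
- Nerode, A. Linear automaton transformations. *Proc. AMS* 9, 1958.
- Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
- Pan, Y., Hutter, C. and Bölcskei, H. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250, 2024.
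- Pollack, J. B. The induction of dynamical recognizers. *Mach. Learn.* 7, 1991.
- Rudolph, S. and Giesbrecht, E. Compositional matrix-space models of language. *ACL*, 2010.
- Siegelmann, H. T. and Sontag, E. D. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.
- Tabor, W. Fractal encoding of context-free grammars in connectionist networks. *Expert Systems* 17, 2000.

## A Proofs of lemmas and propositions

### A.1 Proof of Proposition 3.1

Nestedness is clear, and (P4) follows from condition 2.

**(P1).** Passing from $m$ to $m+1$ adds at most one bit in condition 1 and three letters in condition 2. A given depth is met by at most three levels. Each level has at most eight snapshots, and each snapshot has at most one symbol at that depth. So $B=2(|\Sigma|+1)^3|\mathcal A|^{24}$ works.

**(P2).** Call a label *extreme* if $\tau\in\{0,7T_j\}$. We claim that, given conditions 1 and 2, it is enough to check condition 3 at labels that are not extreme.

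Suppose that an extreme label at level $j$ has depth at most $m$. Then $m>4T_j$. The parent's age is determined by $\tau$ and the length modulo $2T_j$, so it is the same for both strings. This age lies in $[4T_j,12T_j]\subseteq[T_{j+1},6T_{j+1}]$. Thus the parent's labels are not extreme, and by (3) their depths are at most $4T_j<m$. The letters used in (1) are among the last $12T_j<3m$. Both arguments of (1) therefore agree, which proves the claim.

A non-extreme label $(j,\tau,i)$ of $ua$ carries the same symbol as the label $(j,\tau-1,i)$ of $u$. A non-extreme label $(j,\tau,i)$ of $u$ carries the same symbol as the label $(j,\tau+1,i)$ of $ua$. In each case the depth changes by at most three. Conditions 1 and 2 pass in both directions as well, so the claim gives (P2).

**(P3).** Choose $j$ with $m/2<5T_j\le m$. The two strings have the same youngest snapshot at level $j$, and the same letters after it. Apply (2) to each. ∎

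### A.2 Proof of Lemma 5.1

**(1) One step.** Let $W\in A^T$ be uniform, and let the position $b$ be a function of $(Y,V)$. We claim that
$$H(b\cdot W\mid Y,V)\ge H(b\mid W,V)-\mathrm{MI}(W;Y\mid V)-\frac{\mathrm{MI}(W;V)}{C}-\log(8C). \tag{7}$$

Take $C$ copies $Y^1,\dots,Y^C$ of $Y$, conditionally independent given $(W,V)$. They give positions $b^1,\dots,b^C$, of which $\nu$ are distinct. Put $U=(V,Y^1,\dots,Y^C)$. Conditional independence gives
$$H(W\mid U)\ge T\log|A|-\mathrm{MI}(W;V)-C\,\mathrm{MI}(W;Y\mid V).$$
Given $U$ and all the images $b^i\cdot W$, inequality (5) leaves at most $4\cdot2^{-\nu n}|A|^T$ possibilities for $W$. Hence
$$H(W\mid U)\le C\,H(b\cdot W\mid Y,V)+T\log|A|-n\,\mathbb E\nu+2.$$
Let $p$ be the probability that $b^1$ differs from all of $b^2,\dots,b^C$. Then $\mathbb E\nu\ge Cp$, and
$$H(b\mid W,V)=H(b^1\mid W,V,Y^2,\dots,Y^C)\le1+\log C+pn.$$
These estimates give (7).

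**(2) Dependence does not grow.** Consider
$$\sum_iH(X_i\mid V)-H(X_1,\dots,X_l\mid V)=\sum_i\mathrm{MI}(X_i;X_{>i}\mid V).$$
This is at most $\Delta$ when $V=V_0$. Adjoin to $V$ a function of $V$ and a single $X_i$. The joint entropy and the $i$-th entropy fall by the same amount, and the other entropies do not rise. So the expression does not increase.

Let $V_r$ consist of $V_0$, the inputs $X_1,\dots,X_r$, and the messages of the first $r$ rounds. It follows that
$$\mathrm{MI}(X_{r+1};X_{>r+1}\mid V_r)\le\Delta. \tag{8}$$
The chain rule also gives $\Delta=\sum_i\mathrm{MI}(X_i;V_0,X_{<i})$, so each of these terms is at most $\Delta$.

**(3) Induction.** By (5) for one position,
$$H(b_1\mid V_0)\ge n-\mathrm{MI}(W_1;V_0)-2\ge n-\Delta-2.$$

For $0\le r<R$, let $V$ consist of $V_r$ and the messages sent in round $r+1$ by the players after player $r+1$. Apply (7) with $Y=X_{r+1}$, $W=W_{r+2}$ and $b=b_{r+1}$. The pair $(W,V)$ is a function of $(V_r,X_{>r+1})$, so (8) gives
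$$H(b\mid W,V)\ge H(b\mid V_r)-\Delta,\qquad \mathrm{MI}(W;Y\mid V)\le\Delta.$$
Moreover,
$$\mathrm{MI}(W;V)\le\mathrm{MI}(X_{r+2};V_0,X_{\le r})+M\le\Delta+M.$$
Since $(Y,V)$ and $V_{r+1}$ determine each other,
$$H(b_{r+2}\mid V_{r+1})\ge H(b_{r+1}\mid V_r)-3\Delta-M/C-\log(8C).$$
Sum over $r$, and note that $V_R$ determines $(V_0,\Pi)$. ∎

### A.3 Proof of Lemma 5.2

Let $\lambda\ge1$ bound the Lipschitz constants of the words, and let $c\ge1$ bound the Hölder constants of their derivatives. Let $A_t$ be the derivative of $\langle a_t\rangle$ at $x_t$.

**(1) The linear estimate.** We use the multiplicative ergodic theorem for bounded, possibly singular matrices over an invertible ergodic system (Froyland et al., 2010), with the tempered bounds of Dragičević & Froyland (2018).

Separating the nonpositive from the positive exponents gives $\chi>0$ and a stationary splitting $\mathbb R^d=E_t\oplus U_t$, with $A_tE_t\subseteq E_{t+1}$ and $A_tU_t=U_{t+1}$. Either summand may be zero. For each small $\varepsilon>0$ there is a stationary sequence $1\le L_t<\infty$, with $L_{t\pm1}\le2^\varepsilon L_t$, that bounds the norms of both projections and satisfies, for $j\ge0$,
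$$|A_{t+j-1}\cdots A_tv|\le L_t2^{\varepsilon j}|v|\quad(v\in E_t),$$
$$|A_{t+j-1}\cdots A_tv|\ge L_t^{-1}2^{\chi j}|v|\quad(v\in U_t).$$

Suppose that $\xi_{i+1}=A_i\xi_i+\zeta_i$ for $s\le i<u$. Solve forward in $E$ and backward in $U$. After halving $\chi$, starting from $\varepsilon/3$, and renaming $L_t^2$ as $L_t$, we obtain
$$|\xi_t|\le L_t\Big(2^{\varepsilon(t-s)}|\xi_s|+2^{-\chi(u-t)}|\xi_u|+\sum_{i=s}^{u-1}\phi(t-i)|\zeta_i|\Big) \tag{9}$$
for $s\le t\le u$. Here $\phi(j)=2^{\varepsilon j}$ for $j\ge0$ and $\phi(j)=2^{\chi j}$ for $j<0$.

We take $c_*\ge2K/\chi$, so that $\chi T\ge2Kn$. Put $\delta=\alpha/6$ and $m_0=Kn\beta^{-R}$. Fix $\varepsilon<\chi/2$ with
$$4\varepsilon kT\le\delta m_0.$$
This condition does not depend on $n$.

**(2) Nearby orbits.** Define $\kappa>0$ by $\kappa\sum_{j\in\mathbb Z}\phi(j)2^{-2\varepsilon j}=1/2$. Let $\hat x$ be an orbit on $[s,u]$ with the same letters as $x$. Suppose that $\xi=\hat x-x$ satisfies
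$$cL_i|\xi_i|^\alpha\le\kappa\qquad(s\le i<u). \tag{10}$$
Taylor's formula gives $|\zeta_i|\le\kappa|\xi_i|/L_i$. Let $\Xi$ be the maximum of $|\xi_t|/(L_t2^{2\varepsilon(t-s)})$. Then (9) gives $\Xi\le|\xi_s|+|\xi_u|+\Xi/2$. Therefore
$$|\xi_t|\le2L_t2^{2\varepsilon(t-s)}(|\xi_s|+|\xi_u|). \tag{11}$$

**(3) The process $Z$.** Choose $L$ with $\Pr[L_0\le L]>0$, and call $t$ *marked* if $L_t\le L$. Let $Z_t$ record $a_t$ and whether $t$ is marked. At a marked time, it also records the time $\tau$ until the next marked time, and the dyadic cell of side $2^{-c_1\tau}$ containing $x_t$. By Kac's lemma, $\tau$ has finite mean. Hence $\tau$ has finite entropy, and $H(Z_0)<\infty$.

An orbit that starts in the recorded cell stays within $\lambda^\tau2^{-c_1\tau}$ of $x$ for the next $\tau$ steps. During those steps, $L_i\le L2^{\varepsilon\tau}$. Fix the integer $c_1$ so large that this implies (10) for every $\tau\ge1$.

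By the ergodic theorem, the longest gap between marked times that meets $[0,kT]$ is almost surely $o(n)$. So on an event of probability $1-o(1)$, these gaps are bounded by a deterministic $o(n)$, and $L_t\le2^{o(n)}$ on $[0,kT]$. We prove correctness on this event.

All choices below follow fixed rules, with a default when no valid choice exists. The data take countably many values, so these rules are measurable.

**(4) The messages of one round.** Suppose that the public data give points $p_0,\dots,p_j$ with $|p_i-x_{iT}|\le2^{-m}$, where $m_0\le m\le Kn$. We obtain accuracy $2^{-\beta m}$ for all $i\le j-1$.

Player $i\le j$ works on $[s,u]=[(i-1)T,iT]$. The player chooses an orbit $\hat x$ that has the recorded letters, passes through the recorded cells, and has endpoints within $2^{-m}$ of $p_{i-1}$ and $p_i$. The true orbit shows that one exists.

Condition (10) holds from the first marked time of the block onward. Before that time, it holds because $|\hat x_t-x_t|\le2^{o(n)-m}$. By (11), for large $n$,
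$$|\hat x_t-x_t|\le\eta_0:=2^{-(1-\delta)m}\qquad(s\le t\le u).$$

Put $\eta=c\eta_0^{1+\alpha}$, so that $2^{-2Kn}\le\eta\le\eta_0$. Let $\hat A_t$ be the derivative along $\hat x$. Let $\mathcal B_i\subset\mathbb R^{2d}$ consist of the endpoint pairs $(\xi_s,\xi_u)$ of all sequences satisfying
$$|\xi_t|\le\eta_0,\qquad|\xi_{t+1}-\hat A_t\xi_t|\le\eta.$$
This set is compact, convex and symmetric. By Taylor's formula, it contains the endpoint pair of $x-\hat x$. Sequences that vanish between the endpoints show that it contains the ball of radius $\eta/\lambda$.

John's theorem gives a centered ellipsoid between $\mathcal B_i$ and $\sqrt{2d}\,\mathcal B_i$. Round its matrix and the center $(\hat x_s,\hat x_u)$ to a small constant multiple of $\eta$, and enlarge it by a factor of four. This gives an ellipsoid $\mathcal E_i$ with
$$(\hat x_s,\hat x_u)+\mathcal B_i\ \subseteq\ \mathcal E_i\ \subseteq\ (\hat x_s,\hat x_u)+7\sqrt{2d}\,\mathcal B_i.$$
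The player broadcasts $\mathcal E_i$. This takes $O(d^2Kn)$ bits, which fixes $c_*$ independently of $k$, $R$ and $D$.

**(5) The new approximations.** Choose publicly points $p_0',\dots,p_j'$ such that $(p'_{i-1},p_i')\in\mathcal E_i$ for all $i$, and $p_0'$ lies in the public cell of $x_0$. The true states show that this is possible.

Each pair of consecutive errors $p_i'-x_{iT}$ lies in a fixed multiple of the corresponding $\mathcal B_i$. Joining the sequences that witness this, we obtain $\xi$ on $[0,jT]$ with
$$\xi_{iT}=p_i'-x_{iT},\qquad|\xi_t|=O(\eta_0),\qquad|\xi_{t+1}-\hat A_t\xi_t|=O(\eta).$$
Since $\|\hat A_t-A_t\|\le c\eta_0^\alpha$, we also have $|\xi_{t+1}-A_t\xi_t|=O(\eta)$. For $t\le(j-1)T$ and large $n$, (9) now gives
$$|\xi_t|\le2^{o(n)+\varepsilon kT}\big(2^{-2Kn}+2^{-\chi T}+\eta\big)\le2^{-(1+\alpha-3\delta)m}=2^{-\beta m}.$$

Start with $j=k'$ and $m=m_0$. After $R$ rounds, we have $j=k'-R$ and $m=Kn$. ∎

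## B Proofs of the remaining theorems

### B.1 Proof of Theorem 2.5

Clearly (c) implies (a).

**(a) implies (b).** Write $I(w)=\int_\Omega\psi(x,\langle w\rangle(x))\,dx$. After a small uniform perturbation, we may assume that $\psi$ is Lipschitz. Let $\gamma>0$ be the margin, and let $\lambda\ge1$ bound the Lipschitz constants of the words. For an integer $q\ge2\lambda$, put
$$\Gamma=\{0,\dots,q-1\}^d,\qquad x_r=\sum_ir_iq^{-i},\qquad F(w,r)=\psi(x_r,\langle w\rangle(x_r)).$$
Then $|\mathbb E_rF(w,r)-I(w)|=O((\lambda/q)^{|w|})$. For large $q$, this is below $\gamma/4$ for all nonempty $w$.

The function $F$ has finite entropy. Indeed, for a prefix $(u,r)$ of length $t$ and a suffix $(v,r')$ of length at most $n$,
$$F(uv,rr')=\psi\big(x_r,\langle v\rangle(\langle u\rangle(x_r))\big)+O(\lambda^n2^{-t}).$$
If $t$ exceeds a large multiple of $n+1$, the row is determined to the required accuracy by $x_r$ and $\langle u\rangle(x_r)$, each known to within a small multiple of $(2\lambda)^{-n}$. There are only exponentially many shorter prefixes.

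By (P3), there are an $m$ and a function $\tilde F$, constant on the $\sim_m$-classes of $F$, with $|\tilde F-F|<\gamma/4$. By (P1) and (P2), $\tilde F$ has at most $B^{m+3n}$ distinct $n$-rows. Over $\Sigma\times\Gamma^k$, define
$$L'=\Big\{(w,r^1,\dots,r^k):\ \frac1k\sum_i\tilde F(w,r^i)<\theta\Big\}.$$
Then $N_{L'}(n)\le B^{k(m+3n)}$. For large $k$, Chebyshev's inequality gives the required probability for all nonempty $w$. Correcting the answer on the empty string adds at most one row.

**(b) implies (c).** We may assume $|\Gamma|\ge2$. The idea is to draw the random letters from the digits of the initial point. Put $M=|\Gamma|^2$, and identify $\Gamma^2$ with $\{0,\dots,M-1\}$.

*(1) A source of digits.* Let $\mathcal C\subset[0,1]$ be the set of sums
$$\frac12\sum_{k\ge1}e_k\big(M^{-k}+(2M)^{-k}\big),\qquad e_k\in\{0,\dots,M-1\}.$$
Fixing $k$ digits divides $\mathcal C$ into $M^k$ translates of one set. Their convex hulls are disjoint and have length at least $M^{-k}/2$. So $\mathcal C$ has positive measure, and a uniform point of $\mathcal C$ has independent uniform digits.

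Let $\mathcal C_e$ be the part with first digit $e$. Deleting that digit gives an increasing bijection $s_e:\mathcal C_e\to\mathcal C$. The two sums, in bases $M$ and $2M$, are both nondecreasing in lexicographic order. Hence the difference quotients of $s_e$ lie in $[M,2M]$.

*(2) Addresses.* An *address at time $t$* is a pair $\sigma=(z,y)$, with $z\in(\Sigma\times\Gamma)^t$ and a queue $y\in\Gamma^{t+1}$. Declare two addresses $m$-equivalent if their first components are $\sim_m$-equivalent for $L'$ and their queues agree after truncation to $m$ letters. These relations have bounded branching, so Section 4.1 gives points $x(\sigma)$ satisfying (4) for some $q$.

By (P4), an address at time $t$ is at distance at least $q^{-t-1}$ from all others. So the intervals $J_\sigma=x(\sigma)+q^{-t-1}[0,\frac12]$ are disjoint. For $e\in\Gamma^2$, put
$$x(\sigma,e)=x(\sigma)+\frac{e\,q^{-t-1}}{2M},\qquad \Phi_a(\sigma,e)=\big(z\,(a,y_1),\ y_2\cdots y_{t+1}\,e\big).$$

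The map $x(\sigma,e)\mapsto x(\Phi_a(\sigma,e))$ is bi-Lipschitz. To check this, first let $\sigma\ne\sigma'$ agree up to level $m$ and no further. Then $m$ is at most both of their times, and the two points are at distance comparable to $q^{-m}$. By (P2) and (P4), the images agree at level $\max(m-3,0)$ and disagree at level $m+4$. If instead $\sigma=\sigma'$ and $e\ne e'$, the distance is comparable to $q^{-t}$. The images then agree at level $t$ and disagree at level $t+2$.

*(3) The words.* Put $\ell_t=q^{-t-1}/(4M)$, and attach to each address the set
$$Q_\sigma=(x(\sigma)+\ell_t\mathcal C)\times[0,\ell_t].$$
Define an increasing homeomorphism $\Theta$ of the line as follows. It fixes the endpoints of every $J_\sigma$ and all points outside these intervals. For $\xi\in\mathcal C_e$, it sends
$$x(\sigma)+\ell_t\xi\ \mapsto\ x(\sigma,e)+\ell_{t+1}s_e(\xi).$$
It is affine on the remaining gaps.

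On each $J_\sigma$, this is a rescaled copy of the same bi-Lipschitz map, so $\Theta$ is bi-Lipschitz. With $\Theta_s=(1-s)\mathrm{id}+s\Theta$, it is the time-one map of the uniformly Lipschitz field $(\Theta-\mathrm{id})\circ\Theta_s^{-1}$.

Let $\langle a\rangle$ apply $\Theta$ horizontally, contract vertically by $1/q$, and then apply Lemma 4.1 to the map in (2), with squares of side $\ell_{t+1}$. The separation hypothesis holds by the choice of $\ell_t$. A point of $Q_\sigma$ with digits $e_1e_2\cdots$ is sent to a point of $Q_{\Phi_a(\sigma,e_1)}$ with digits $e_2e_3\cdots$.

*(4) Acceptance.* Start from a uniform point in the union of the sets $Q_\sigma$ at time zero. After reading $w$, its address has first component $(w,r)$, where $r$ is uniform in $\Gamma^{|w|}$.

By (P3) and (4), the intervals $J_\sigma$ with $z\in L'$ are at distance at least $q^{-5}/2$ from those with $z\notin L'$. Conjugate as in the proof of Corollary 2.4. The expected score is then uniformly as close as we wish to
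$$\|P-P'\|^p\,\Pr[(w,r)\notin L'].$$
The initial distribution is absolutely continuous. Approximate its density in $L^1$ by a positive continuous $\rho$. The threshold $\frac12\|P-P'\|^p$ then generates $L$ with a positive margin. ∎

### B.2 Proof of Theorem 2.6(1)

We may take $r$ to be an integer. Use the snapshots of Section 3.1, now encoded by $\nu_j=\lceil\log N_L(5T_j)\rceil$ bits, with zeros for the empty string. Since $N_L$ is nondecreasing, the hypothesis gives an integer $M\ge\sum_j(\nu_j+1)/T_j$.

**(1) A tape.** Take a tape with one cell at each integer and $M$ one-bit slots in each cell. Reserve for level $j$ a $T_j$-periodic set of slots, with $\nu_j+1$ slots per period. By the choice of $M$, these sets can be chosen disjoint, one level after another.

One slot per period is a clock: in cell $l$ it holds $\lfloor l/T_j\rfloor\bmod2$. The other level-$j$ slots in the cells $(s+T_j,s+2T_j]$ are assigned to $z_j(s)$. The tape of a string $w$ of length $t$ contains all clock bits and all snapshots with $s<t$. Its other slots hold zero.

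Let $\omega_l\in\{0,\dots,2^M-1\}$ be the content of cell $l$. For $l\le t$, let $\hat\omega_l\in\{0,\dots,B-1\}$ encode $\omega_l$ together with the $l$-th letter, or a blank if $l\le0$. Here $B=2^M(|\Sigma|+1)$. With $q=2B+1$ and $Q=q^{5r+1}$, represent $w$ by
$$x=\sum_{l\ge1}2\omega_{t+l}Q^{-l},\qquad y=\sum_{l\ge0}2\hat\omega_{t-l}q^{-l-1}.$$

**(2) Writing.** To read a letter, first write $z_j(t)$ for every $j$ such that $T_j$ divides $t$. This adds $\sum_j\varphi_j$ to $x$, where $0\le\varphi_j\le Q^{-T_j}$.

The first $5T_j$ digits of $y$ determine $\varphi_j$. Indeed, knowing $t\bmod T_i$ locates the latest level-$i$ clock slot, and that slot gives $t\bmod2T_i$. By induction we obtain $t\bmod2T_j$. When $T_j$ divides $t$, the parent and the letters in (1) all lie in the cells $(t-5T_j,t]$.

Distinct strings of $5T_j$ digits correspond to intervals at distance at least $q^{-5T_j}$. So $\varphi_j$ extends to a smooth function of $y$ with
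$$\|\varphi_j\|_{C^r}=O\big(Q^{-T_j}q^{5rT_j}\big)=O(q^{-T_j}).$$
These norms are summable. Writing is therefore the time-one map of the $C^r$ field $(\sum_j\varphi_j(y),0)$.

**(3) Advancing.** On the rectangle $[2\omega/Q,(2\omega+1)/Q]\times[0,1]$, moving to the next cell is the map
$$(x,y)\mapsto\big(Qx-2\omega,\ (y+2\hat\omega)/q\big),$$
where $\hat\omega$ encodes $\omega$ and the new letter. For a fixed letter, these rectangles are disjoint and have disjoint images. By (F2), the maps extend to one smooth flow map. Composing it with the writing map gives the word for that letter.

**(4) Acceptance.** The first two digits of $y$ contain $z_0(t-2)$ and the last two letters. By (2), they determine whether $w\in L$. Accepted and rejected states thus lie in finitely many disjoint rectangles, and we finish as in the proof of Corollary 2.4. ∎
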